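\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\EE}[2]{\mathbb{E}_{#1}\left[#2\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ladder}{\texttt{SPSladder}}
\newcommand{\online}{\texttt{SPSonline}}

\title{Taking Up the Slack:\\ Optimal Rates for Polyak Stepsizes without Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Polyak step sizes work best when the model can fit every example. For other models, Gower, Blondel, Gazagnadou and Pedregosa replace the equations $\ell_i(w)=0$ by inequalities $\ell_i(w)\le s$ and try to make the slack $s$ small. Their main theorem bounds the average loss by $\cO(1/T)$ plus a constant that vanishes only under interpolation. We show that the $\cO(1/T)$ rate can be had with no interpolation and no constant, once the error is measured from the smallest slack $s^\star$ attainable in a ball of radius $R$. For convex, non-negative, $L$--smooth losses, we give a Polyak method that is not told $s^\star$, uses $T$ samples and $\cO(T)$ gradients, and with high probability returns $w$ such that
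\[
\frac1n\sum_{i=1}^n\Big(\sqrt{\ell_i(w)}-\sqrt{s^\star}\Big)_+^2=\cO\Big(\frac{LR^2}{T}\Big).
\]
At this one point, the gaps between $s^\star$ and the tail averages of the losses are simultaneously minimax optimal, with no logarithmic factor. For adversarial losses we show that the optimal rate is instead $\Theta(T^{-3/4})$. We also sharpen the original theorem for the original method.
\end{abstract}

\section{Introduction}

The stochastic Polyak step size (\texttt{SPS}) uses the sampled loss value to decide how far to move~\cite{ALIG,SPS}. It aims to bring that loss to zero, which is the right target only if all the losses can vanish together. Label noise, regularization or a small model are each enough to break this \emph{interpolation} condition.

Gower et al.~\cite{slack} proposed to aim at a common level $s$ instead, and to solve the slack problem
\begin{equation}\label{eq:slack}
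\min_{w,\;s\ge0}\ s\quad\mbox{s.t.}\quad \ell_i(w)\le s,\quad i=1,\ldots,n .
\end{equation}
This is the same as minimizing the largest loss. Their main theorem~\cite[Theorem 6.1]{slack} concerns the \texttt{SPSL1} method with slack parameter $\lambda\le1/(2L)$ and relaxation $\gamma\in(0,1)$. For convex, non-negative, $L$--smooth losses and any $\hat w$, it gives
\begin{equation}\label{eq:old}
\E{\frac1n\sum_{i=1}^n\ell_i(\bar w^T)}\le
\frac{\frac1T\big(\norm{w^0-\hat w}^2+(s^0)^2\big)+\frac1n\sum_{i}\big((\ell_i(\hat w)+\lambda)^2-\lambda^2\big)}
{2\gamma(1-\gamma)\lambda(1-\lambda L)} .
\end{equation}
Here we have set the reference slack to zero, as is done in its proof. Under interpolation the rate is $\cO(1/T)$. Otherwise a constant remains, and the bound does not say whether~\eqref{eq:slack} is being solved.

If the optimal slack $s^\star$ were known, Polyak steps aimed at $s^\star$ would behave as they do under interpolation. We determine what it costs not to know it. Our contributions are as follows.

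\paragraph{A Sharper Theorem for \texttt{SPSL1}.} We reduce both terms of~\eqref{eq:old}, allow every $\lambda>0$ and $\gamma=1$, and replace the average by any tail average. It follows that \texttt{SPSL1} does solve~\eqref{eq:slack} (Theorem~\ref{theo:SPSL1}).

\paragraph{The Interpolation Rate without Interpolation.} Our main result, Theorem~\ref{theo:main}, bounds the mean squared excess over $s^\star$ by $\cO(LR^2/T)$, independently of $n$ and of the dimension. Learning $s^\star$ therefore costs only a constant factor in samples and gradients.

\paragraph{Adversarial Losses.} The bound~\eqref{eq:old} also has an online form, in which the constant is paid at every round. We give a method with one gradient per round whose total excess is $\cO(LR^2T^{1/4})$ (Theorem~\ref{theo:online}).

\paragraph{Matching Lower Bounds.} Both rates are optimal up to numerical constants. Thus an unknown slack is free for sampled losses and costs a factor $\Theta(T^{1/4})$ for adversarial ones. Our methods need the radius $R$, which \texttt{SPSL1} does not, and we prove that this input cannot be dropped (Section~\ref{sec:lower}).

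\section{Related work}

\paragraph{Setup and Notation.} Throughout, each $\ell_i:\R^d\to\R$ is convex and non-negative, and each of its subgradients, written $\nabla\ell_i(w)$, satisfies
\begin{equation}\label{eq:self}
\norm{\nabla\ell_i(w)}^2\le2L\,\ell_i(w).
\end{equation}
Non-negative convex $L$--smooth losses satisfy~\eqref{eq:self} by~\cite[Lemma A.2]{slack}, where $L$ is called $L_{\max}$. Indices are sampled independently and uniformly, and $\mathbb{E}_i$ is the average over $i$. Given $w^0$ and $R>0$ we write
\[
W=\{w:\norm{w-w^0}\le R\},\qquad s^\star=\min_{w\in W}\max_i\ell_i(w),\qquad B=2LR^2,
\]
and $w^\star\in W$ is a point attaining $s^\star$. If $W$ contains a solution of~\eqref{eq:slack}, then $s^\star$ is the optimal value of~\eqref{eq:slack}.

\paragraph{Polyak steps outside of interpolation.} The slack methods extend the Passive-Aggressive methods~\cite{Crammer} to nonlinear models. Most later work has targeted the average loss. \texttt{DecSPS}~\cite{DecSPS} and \texttt{AdaSPS}~\cite{AdaSPS} converge to its minimum at the rate $\cO(1/\sqrt T)$ when the iterates are bounded. The idealized \texttt{SPS*} method~\cite{ideal} has a rate that adapts to interpolation, but it must be given every loss at a solution. These results do not control the largest losses. If only the average matters, they, or tuned \texttt{SGD}~\cite{SST}, remain preferable to our methods, since the minimal average loss is at most $s^\star$.

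\paragraph{A known level.} With $s^\star$ given, \eqref{eq:slack} is a feasibility problem, to which random Polyak steps apply~\cite{Polyak,Nedic}. Renegar and Zhou~\cite{RZ} bound the number of steps needed to nearly satisfy most of the constraints, independently of $n$. This is the guarantee closest to ours. We obtain the known-level rate without knowing the level.

\paragraph{An unknown level.} For a single function, level methods reject a target once the iterates have moved too much~\cite{Kiwiel,GK}, and we borrow this test. Hazan and Kakade~\cite{HK} learn the optimal value for the deterministic Polyak step at a logarithmic cost. Bisecting on $s$ around a known-level method would likewise lose a factor of order $\log T$ in samples and gradients, and bisection alone gives no online guarantee. For linear classification, \texttt{ALMA}~\cite{Gentile} reaches a prescribed fraction of an unknown margin.

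\paragraph{Tail averages and the max loss.} The average of the worst fraction $\alpha$ of the losses is known as the conditional value at risk. For Lipschitz losses it can be minimized to accuracy $\epsilon$ with about $1/(\alpha\epsilon^2)$ samples~\cite{Levy}, and Meng and Gower~\cite{MG} minimize it with Polyak-type steps. These methods compete with the best value at one level $\alpha$ fixed in advance, whereas we compete with $s^\star$ at all levels at once. The scenario approach~\cite{CC} bounds the fraction of violated constraints, but its bound grows with the dimension. Methods that choose which losses to query~\cite{SW,ball,ballgame} can minimize the max loss faster than uniform sampling allows. They need at least $n$ evaluations, and our lower bounds do not apply to them.

\section{Measuring the error from the optimal slack}

\subsection{The excess}

Inequality~\eqref{eq:self} makes $\sqrt{\ell_i}$ Lipschitz (Lemma~\ref{lem:lip}), so we measure violations of~\eqref{eq:slack} on the square root scale. For $\ell,s\ge0$ let
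\begin{equation}\label{eq:V}
h(\ell,s)=\big(\sqrt\ell-\sqrt s\big)_+^2,\qquad V(w,s)=\EE{i}{h(\ell_i(w),s)} .
\end{equation}
We call $V(w,s^\star)$ the \emph{excess} of $w$. On $W$ it vanishes exactly at the minimizers of the max loss. If $W$ contains an interpolating point, then $s^\star=0$ and the excess is the average loss bounded in~\eqref{eq:old}.

\subsection{Tail viewpoint}

For $\alpha\in(0,1]$ define the tail average
\begin{equation}\label{eq:tail}
C_\alpha(w)=\max\big\{\EE{i}{p_i\ell_i(w)}\;:\;0\le p_i\le1/\alpha,\ \EE{i}{p_i}=1\big\}.
\end{equation}
This is a convex function of $w$. It is the average loss for $\alpha=1$ and the max loss for $\alpha=1/n$. The excess controls all of these together.

\begin{lemma}\label{lem:V}
The function $V$ is jointly convex on $\R^d\times[0,\infty)$, and for all $w$, $s\ge0$ and $\alpha\in(0,1]$,
\[
\sqrt{C_\alpha(w)}\le\sqrt s+\sqrt{V(w,s)/\alpha}.
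\]
\end{lemma}
All proofs are in the appendix.

\section{Searching for the Slack}

\subsection{Trying one value}

Both of our methods are built from the following routine.

\paragraph{Trial with target $b\ge0$ and threshold $b'\ge b$.} Start from $w^0$ with a counter at zero. At round $t$ we receive a loss $\ell_t$. If $\ell_t(w^t)\le b'$, the round is \emph{passive} and $w^{t+1}=w^t$. Otherwise we compute $g=\nabla\ell_t(w^t)$ and add $(\ell_t(w^t)-b)^2/\norm g^2$ to the counter, reading this as $+\infty$ if $g=0$. If the counter now exceeds $R^2$, the trial is \emph{aborted}. If not, we set
\begin{equation}\label{eq:step}
w^{t+1}=\Pi_W\Big(w^t-\frac{\ell_t(w^t)-b}{\norm g^2}\,g\Big),
\end{equation}
where $\Pi_W$ is the projection onto $W$. A trial of length $m$ that is not aborted is \emph{complete}, and it returns $\frac1m\sum_{t=0}^{m-1}w^t$.

\medskip
The point inside the parentheses in~\eqref{eq:step} is the projection of $w^t$ onto the linearization of the constraint $\ell_t(w)\le b$. So this is the slack step of~\cite{slack} with the slack held fixed.

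\begin{lemma}\label{lem:trial}
For every sequence of losses, the following hold.
\begin{enumerate}
\item If some $u\in W$ has $\ell_t(u)\le b$ for all $t$, the trial is not aborted.
\item The sum of $h(\ell_t(w^t),b')$ over the rounds of the trial, leaving out the aborting round if there is one, is at most $B$.
\item If $b'>b$, the trial computes at most $1+Bb'/(b'-b)^2$ gradients.
\end{enumerate}
\end{lemma}

A trial with $b=b'=s^\star$ thus has total excess at most $B$, which is the known-level rate. In general, an aborted trial proves that $b<s^\star$. A complete trial gives a good point for the level $b'$, but does not tell us on which side of $s^\star$ that level lies.

\subsection{Sampled losses}

Let $T\ge10$, $K=\lfloor\log_2(T/5)\rfloor$ and $q=8/7$. The method \ladder{} keeps a point $x^k$ and a lower bound $a_k$ on $s^\star$.

\paragraph{Screening.} Draw $2^K$ samples and let $M$ be their largest loss at $w^0$. Set $x^0=w^0$ and $a_0=(\sqrt M-\sqrt B/2)_+^2$. From now on, any sampled loss with $\ell_i(w^0)>M$ is replaced by the zero function.

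\paragraph{Stage $k=1,\ldots,K$.}
\begin{enumerate}
\item Set $\eta_k=B2^{-k}+\sqrt{a_{k-1}B2^{-k}}$ and build the ladder $b_j=a_{k-1}+\eta_kq^j$ for $j\ge0$.
\item Draw two fresh independent streams of $2^k$ samples. On each stream, run the trials $j=0,\ldots,6k$ side by side, where trial $j$ has target $b_j$ and threshold $b_{j+1}$.
\item For stream $r\in\{1,2\}$, let $j_r$ be one plus the largest index of an aborted trial, or $0$ if there is none. Let $J=\max\{j_1,j_2\}$. Let $y^k$ be the output of trial $J$ on the stream with the \emph{smaller} $j_r$, taking stream 1 in a tie.
\item Set $x^k=\frac14x^{k-1}+\frac34y^k$. Set $a_k=b_{J-1}$ if $J\ge1$, and $a_k=a_{k-1}$ otherwise.
\end{enumerate}
The output is $x^K$. Trial $6k$ is never aborted (Lemma~\ref{lem:levels}), so step 3 is well defined.

Two features remove the logarithmic losses of a plain search. The first is the averaging in step 4. The point $y^k$ is good only for the level $b_{J+1}$, which may be well above $s^\star$. Since $V$ is jointly convex, mixing in $x^{k-1}$ brings the level back to within $2\eta_k$ of a certified one. It is therefore enough to locate the next level up to a constant \emph{ratio} of its distance from $a_{k-1}$.

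The second is the use of two streams. On a single stream, the lowest complete trial would tend to be one that was lucky in its samples. Here the index comes from one stream and the point from the other, so the selection costs only a factor of two.

\subsection{Adversarial losses}

Now suppose that $\ell_t$ is chosen after $w^t$ is played, for $t=0,\ldots,T-1$, and let $s^\star=\min_{w\in W}\max_t\ell_t(w)$. The method \online{} runs one trial at a time and plays its iterates. It keeps a lower bound $\rho$ on $\sqrt{s^\star}$ and an offset $\eta$.

Let $k=\lceil T^{1/4}\rceil$, and start with $\rho=0$ and $\eta=\sqrt B/k$. Repeatedly run a trial of length $k^3$ with $b=b'=(\rho+\eta)^2$, and then update
\begin{equation}\label{eq:onlineupdate}
\begin{cases}
\eta\leftarrow\eta/2 & \mbox{if it is complete},\\[2pt]
\rho\leftarrow\max\{\rho+\eta,\ \sqrt{\ell_t(w^t)}-\sqrt B\},\quad \eta\leftarrow\min\{2\eta,\ \sqrt B/k\} & \mbox{if it is aborted at round $t$}.
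\end{cases}
\end{equation}

\section{Convergence of \texttt{SPSL1}}

We begin with the method of~\cite{slack}. Writing $z^t=(w^t,s^t)$, it samples $i$ and computes
\begin{align}
z^+=(w^+,s^+)&=\underset{w\in\R^d,\ s\ge0}{\mathrm{argmin}}\ \tfrac12\norm{(w,s)-z^t}^2+\lambda s
\quad\mbox{s.t.}\quad\ell_i(w^t)+\dotprod{\nabla\ell_i(w^t),w-w^t}\le s,\nonumber\\
z^{t+1}&=(1-\gamma)z^t+\gamma z^+ .\label{eq:SPSL1}
\end{align}
The analysis in~\cite{slack} omits the constraint $s\ge0$, and shows that it is redundant under the hypotheses of~\eqref{eq:old}. We keep it. Let $\kappa(x)=1/(1-x)$ for $x\le\frac12$, and $\kappa(x)=4x$ for $x\ge\frac12$.

\begin{theorem}\label{theo:SPSL1}
Let $\lambda>0$, $\gamma\in(0,1]$ and $\bar w^T=\frac1T\sum_{t=0}^{T-1}w^t$. Fix any $\hat z=(\hat w,\hat s)$ and put $\xi_i=(\ell_i(\hat w)-\hat s)_+$. For every $\alpha\in(0,1]$,
\[
\E{C_\alpha(\bar w^T)}\le\kappa\Big(\frac{\lambda L}{\alpha}\Big)
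\left[\frac{\norm{z^0-\hat z}^2}{2\gamma\lambda T}+\hat s+\EE{i}{\xi_i}
+\frac1{2\lambda}\Big(\sqrt{\EE{i}{\xi_i^2}}+\lambda\sqrt{1/\alpha-1}\Big)^2\right].
\]
\end{theorem}

For $\alpha=1$, $\hat s=0$ and $\lambda\le1/(2L)$, this is~\eqref{eq:old} with the decaying term multiplied by $1-\gamma$ and the constant term multiplied by $\gamma(1-\gamma)\le\frac14$. Choosing instead $\hat z=(w^\star,s^\star)$ makes $\xi=0$. Then $\alpha=1/n$ and $\lambda=1/\sqrt{nT}$ give, for $T\ge4nL^2$,
\[
\E{\max_i\ell_i(\bar w^T)}\le s^\star+\cO\big(\sqrt{n/T}\big),
\]
where the constant depends on $\gamma$, $L$, $s^\star$ and $\norm{z^0-\hat z}$.

The best $\lambda$ in this bound is of order $\sqrt{\alpha/T}$, so each tail level asks for a different tuning. The next result has no such trade-off.

\section{Convergence of \ladder}

\begin{theorem}[Main theorem]\label{theo:main}
Let the losses be convex, non-negative and $L$--smooth, or more generally satisfy~\eqref{eq:self}. Let $T\ge10$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
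\begin{equation}\label{eq:main}
\frac1n\sum_{i=1}^n\Big(\sqrt{\ell_i(x^K)}-\sqrt{s^\star}\Big)_+^2\le\frac{180\,LR^2\log(7/\delta)}{T}.
\end{equation}
In expectation, the left hand side is at most $540LR^2/T$. The method reads at most $T$ samples, once each. It computes $\cO(T)$ gradients and $\cO(T\log T)$ loss values, and stores $\cO(\log T)$ vectors.
\end{theorem}

When $s^\star=0$, this is the interpolation rate of~\cite{slack}, up to a numerical constant and with $R$ in place of the distance to a solution. When $s^\star>0$, the right hand side does not change. Lemma~\ref{lem:V} and Jensen's inequality give the following consequence.

\begin{corollary}\label{cor:tail}
The same point $x^K$ satisfies, for every $\alpha\in(0,1]$,
\[
\E{C_\alpha(x^K)}\le s^\star+47\sqrt{\frac{s^\star LR^2}{\alpha T}}+\frac{540\,LR^2}{\alpha T}.
\]
\end{corollary}

Nonsmooth losses are also covered. If $f_i$ is convex, non-negative and $G$--Lipschitz, then $\ell_i=f_i^2$ satisfies~\eqref{eq:self} with $L=2G^2$. With $f^\star=\min_W\max_if_i$, inequality~\eqref{eq:main} becomes
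\[
\frac1n\sum_{i=1}^n\big(f_i(x^K)-f^\star\big)_+^2\le\frac{360\,G^2R^2\log(7/\delta)}{T}.
\]
By comparison, the Lipschitz results~\cite[Theorems 6.2 and 7.1]{slack} only bound the mean of $f_i$, or of $f_i^2$, and their constant terms exceed $f^\star$, or its square.

When loss values are as expensive as gradients, we can search the ladder by bisection. This gives a doubly logarithmic overhead, in the same way as the step size search of Carmon and Hinder~\cite{CH22}.

\begin{corollary}\label{cor:bisect}
Let $N=\lceil\log_2(6\log_2T+1)\rceil$ and $T\ge10N$, with $T\ge10$. A variant of \ladder{} makes at most $T$ value-and-gradient queries in total, stores $\cO(1)$ vectors, and with probability at least $1-\delta$ has excess at most $180\,LR^2N\log(4N/\delta)/T$.
\end{corollary}

\section{Convergence of \online}

\begin{theorem}\label{theo:online}
For every sequence of convex non-negative losses satisfying~\eqref{eq:self}, even one chosen adaptively, \online{} satisfies
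\[
\sum_{t=0}^{T-1}\Big(\sqrt{\ell_t(w^t)}-\sqrt{s^\star}\Big)_+^2\le38\,LR^2\,\big\lceil T^{1/4}\big\rceil .
\]
It computes one loss value and at most one gradient per round.
\end{theorem}

The average excess therefore decays as $T^{-3/4}$. Unlike in a regret bound, rounds with a loss below $s^\star$ cannot compensate for rounds with a loss above it.

\section{Lower Bounds}\label{sec:lower}

By a \emph{sampling method} we mean any rule, possibly randomized, that receives $T$ sampled loss functions in full and returns a point $w\in\R^d$. The first result uses the standard device of placing the examples in orthogonal directions.

\begin{theorem}\label{theo:lowersample}
Fix $L,R>0$, $s\ge0$ and $\alpha=d/(2T)$ with $d\in\{1,\ldots,T\}$. For every sampling method there are $n=2T$ convex, non-negative, $L$--smooth losses on $\R^d$ with $s^\star=s$ such that
\[
\E{C_\alpha(w)}\ge s^\star+\frac14\sqrt{\frac{s^\star LR^2}{\alpha T}}+\frac{LR^2}{16\alpha T}
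\qquad\mbox{and}\qquad
\E{V(w,s^\star)}\ge\frac{LR^2}{16T}.
\]
\end{theorem}

The method here may depend on $s^\star$ and $\alpha$. Since $C_\alpha$ is monotone in $\alpha$, Corollary~\ref{cor:tail} is optimal up to constants for all $\alpha\in[\frac1{2T},\frac12]$ at once. The expectation bound of Theorem~\ref{theo:main} is optimal as well.

\begin{theorem}\label{theo:loweronline}
Let $T\ge4$ and $k=\lfloor(T/4)^{1/4}\rfloor$. Against every online method, an adversary can choose $L$--smooth least squares losses on $\R^k$ such that
\[
\sum_{t=0}^{T-1}\Big(\sqrt{\ell_t(w^t)}-\sqrt{s^\star}\Big)_+^2\ge\frac{LR^2k}{32}.
\]
\end{theorem}

So Theorem~\ref{theo:online} is optimal. It also follows that Theorem~\ref{theo:main} cannot be obtained in the usual way, by bounding the total error along an arbitrary sequence and then averaging.

Finally, the radius is needed. The proof hides a steep loss in a rare sample, as in~\cite{CH24}.

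\begin{theorem}\label{theo:lowerR}
Let $C\ge1$ and $T>1024C^2$, and let $w^\star$ and $s^\star$ now denote the minimizer and the minimum of the max loss over the whole space. No sampling method satisfies $\E{V(w,s^\star)}\le C\norm{w^0-w^\star}^2/T$ on all one-dimensional least squares problems with $L=2$.
\end{theorem}

\section{Conclusion}

We have determined how fast the slack problem of~\cite{slack} can be solved when its optimal value is unknown. The optimal rate for the excess is $\Theta(LR^2/T)$ for sampled losses, just as under interpolation, and $\Theta(LR^2/T^{3/4})$ for adversarial losses. Both are attained by Polyak steps. We do not know whether the first rate can be reached with only $\cO(T)$ loss values. Corollary~\ref{cor:bisect} comes within a factor $\cO(\log\log T\cdot\log\log\log T)$ of this. We have not optimized the constants or run experiments.

\begin{thebibliography}{99}

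\bibitem{ALIG} L.~Berrada, A.~Zisserman, and M.~P. Kumar. Training neural networks for and by interpolation. In \emph{ICML}, 2020.

\bibitem{CC} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.

\bibitem{CH22} Y.~Carmon and O.~Hinder. Making SGD parameter-free. In \emph{COLT}, 2022.

\bibitem{CH24} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. In \emph{COLT}, 2024.

\bibitem{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. \emph{arXiv:2105.01778}, 2021.

\bibitem{ballgame} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{arXiv:2311.10886}, 2023.

\bibitem{Crammer} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer. Online passive-aggressive algorithms. \emph{JMLR}, 7, 2006.

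\bibitem{Gentile} C.~Gentile. A new approximate maximal margin classification algorithm. \emph{JMLR}, 2, 2001.

\bibitem{GK} J.-L. Goffin and K.~C. Kiwiel. Convergence of a simple subgradient level method. \emph{Mathematical Programming}, 85, 1999.

\bibitem{slack} R.~M. Gower, M.~Blondel, N.~Gazagnadou, and F.~Pedregosa. Cutting some slack for SGD with adaptive Polyak stepsizes. \emph{arXiv:2202.12328}, 2022.

\bibitem{ideal} R.~M. Gower, G.~Garrigos, N.~Loizou, D.~Oikonomou, K.~Mishchenko, and F.~Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. \emph{arXiv:2504.01898}, 2025.

\bibitem{HK} E.~Hazan and S.~Kakade. Revisiting the Polyak step size. \emph{arXiv:1905.00313}, 2019.

\bibitem{AdaSPS} X.~Jiang and S.~U. Stich. Adaptive SGD with Polyak stepsize and line-search: robust convergence and variance reduction. \emph{arXiv:2308.06058}, 2023.

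\bibitem{Kiwiel} K.~C. Kiwiel. The efficiency of subgradient projection methods for convex optimization, part I: general level methods. \emph{SIAM Journal on Control and Optimization}, 34, 1996.

\bibitem{Levy} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. In \emph{NeurIPS}, 2020.

\bibitem{SPS} N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. \emph{arXiv:2002.10542}, 2020.

\bibitem{MG} S.~Y. Meng and R.~M. Gower. A model-based method for minimizing CVaR and beyond. \emph{arXiv:2305.17498}, 2023.

\bibitem{Nedic} A.~Nedi\'c. Random algorithms for convex minimization problems. \emph{Mathematical Programming}, 129, 2011.

\bibitem{DecSPS} A.~Orvieto, S.~Lacoste-Julien, and N.~Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. \emph{arXiv:2205.04583}, 2022.

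\bibitem{Polyak} B.~T. Polyak. Random algorithms for solving convex inequalities. In \emph{Studies in Computational Mathematics}, volume~8, 2001.

\bibitem{RZ} J.~Renegar and S.~Zhou. A different perspective on the stochastic convex feasibility problem. \emph{arXiv:2108.12029}, 2021.

\bibitem{SW} S.~Shalev-Shwartz and Y.~Wexler. Minimizing the maximal loss: how and why. In \emph{ICML}, 2016.

\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

\bibitem{Zhang} T.~Zhang. Data dependent concentration bounds for sequential prediction algorithms. In \emph{COLT}, 2005.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:lip}
The function $\sqrt{\ell_i}$ is $\sqrt{L/2}$--Lipschitz. In particular, for $w,u\in W$,
\[
\big|\sqrt{\ell_i(w)}-\sqrt{\ell_i(w^0)}\big|\le\sqrt B/2,\qquad
\big|\sqrt{\ell_i(w)}-\sqrt{\ell_i(u)}\big|\le\sqrt B .
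\]
\end{lemma}
\begin{proof}
Let $\phi$ be the restriction of $\ell_i$ to a line traversed at unit speed. It is convex, hence locally Lipschitz, and~\eqref{eq:self} gives $|\phi'|\le\sqrt{2L\phi}$ almost everywhere. For $c>0$, the derivative of $\sqrt{\phi+c}$ is therefore at most $\sqrt{L/2}$ in absolute value. Integrate and let $c\to0$.
\end{proof}

The next inequality is a standard tool for online-to-batch conversion, see for example~\cite{Zhang}.

\begin{lemma}\label{lem:mart}
Let $X_0,\ldots,X_{m-1}\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the conditional mean of $X_t$ given the past. Then $\E{\exp\big(\sum_t(\mu_t/2-X_t)\big)}\le1$.
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $1-\mu_t/2\le e^{-\mu_t/2}$. Apply this for $t=m-1,\ldots,0$.
\end{proof}

\section{Missing Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:V}}

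The function $(\sqrt\ell-\sqrt{s'})^2=\ell+s'-2\sqrt{\ell s'}$ is jointly convex, and $h(\ell,s)$ is its minimum over $0\le s'\le s$. Hence $h$ is jointly convex. It is also nondecreasing in $\ell$, so $h(\ell_i(w),s)$ is jointly convex in $(w,s)$, and so is $V$.

Next, let $p$ be feasible in~\eqref{eq:tail}. We have $\sqrt{\ell_i}\le\sqrt s+\sqrt{h(\ell_i,s)}$. Minkowski's inequality with weights $p$, followed by $p_i\le1/\alpha$, gives
\[
\sqrt{\EE{i}{p_i\ell_i(w)}}\le\sqrt s+\sqrt{\EE{i}{p_ih(\ell_i(w),s)}}\le\sqrt s+\sqrt{V(w,s)/\alpha}.
\]
Maximizing over $p$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:trial}}

Consider a round that is not passive. Write $\ell=\ell_t(w^t)>b'$, and let $c=(\ell-b)^2/\norm g^2$ be the increment of the counter.

If $\ell_t(u)\le b$, convexity gives $\dotprod{g,w^t-u}\ge\ell-b>0$, so $g\ne0$. Expanding the square shows that the point defined by~\eqref{eq:step} has squared distance at most $\norm{w^t-u}^2-c$ from $u$. By induction the counter never exceeds $\norm{w^0-u}^2\le R^2$. This is item 1.

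By~\eqref{eq:self},
\[
2Lc\ge\frac{(\ell-b)^2}{\ell}=\big(\sqrt\ell-\sqrt b\big)^2\,\frac{(\sqrt\ell+\sqrt b)^2}{\ell}\ge h(\ell,b)\ge h(\ell,b').
\]
In passive rounds $h(\ell_t(w^t),b')=0$. The increments of the non-aborting rounds sum to at most $R^2$, which gives item 2.

Finally, $(\ell-b)^2/\ell$ is increasing in $\ell>b$, so $c\ge(b'-b)^2/(2Lb')$. At most $Bb'/(b'-b)^2$ such increments fit into $R^2$, and one more gradient may be computed in the aborting round. This is item 3. \qed

\section{Convergence theory of \texttt{SPSL1}}

\subsection{One step}

Condition on $z^t$, and write $u=w^+-w^t$, $v=s^+-s^t$ and $\Delta=\norm{z^t-\hat z}^2-\norm{z^+-\hat z}^2$. These depend on the sampled index $i$.

Since $\hat s+\xi_i\ge\ell_i(\hat w)\ge0$ and $\ell_i$ is convex, the point $z'=(\hat w,\hat s+\xi_i)$ is feasible in~\eqref{eq:SPSL1}. The objective is $1$--strongly convex, so
\[
\norm u^2+v^2+2\lambda s^+\le2\lambda(\hat s+\xi_i)+\norm{z'-z^t}^2-\norm{z'-z^+}^2 .
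\]
The last two terms equal $\Delta+2\xi_iv$. Dividing by $2\lambda$ gives
\begin{equation}\label{eq:onestep}
s^++\frac{\norm u^2}{2\lambda}\le\hat s+\xi_i+\frac{\Delta+2\xi_iv-v^2}{2\lambda}.
\end{equation}

\subsection{Proof of Theorem~\ref{theo:SPSL1}}

Let $p$ attain the maximum defining $C_\alpha(w^t)$. Put $x=\lambda L/\alpha$ and $\theta=\min\{1,1/(2x)\}$, so that $\theta-\theta^2x=1/\kappa(x)$.

Feasibility of $z^+$ and~\eqref{eq:self} give $\ell_i(w^t)\le s^++\sqrt{2L\ell_i(w^t)}\norm u$. We multiply by $\theta p_i$, and use Young's inequality and $p_i^2\le p_i/\alpha$, to get
\[
\theta p_i\ell_i(w^t)\le\theta p_is^++\frac{\norm u^2}{2\lambda}+\theta^2x\,p_i\ell_i(w^t).
\]
Because $\EE{i}{p_i}=1$, we have $\EE{i}{p_is^+}=\EE{i}{s^++(p_i-1)v}$. Also $\theta s^+\le s^+$, since $s^+\ge0$. Averaging over $i$ and applying~\eqref{eq:onestep} yields
\begin{align*}
\frac{C_\alpha(w^t)}{\kappa(x)}
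&\le\hat s+\EE{i}{\xi_i}+\frac1{2\lambda}\EE{i}{\Delta+2\big(\xi_i+\lambda\theta(p_i-1)\big)v-v^2}\\
&\le\hat s+\EE{i}{\xi_i}+\frac1{2\lambda}\EE{i}{\Delta+\big(\xi_i+\lambda\theta(p_i-1)\big)^2}.
\end{align*}
As $\EE{i}{(p_i-1)^2}\le1/\alpha-1$, Minkowski's inequality bounds the mean of the last square by
\[
\Big(\sqrt{\EE{i}{\xi_i^2}}+\lambda\sqrt{1/\alpha-1}\Big)^2 .
\]
Convexity of the squared norm gives $\gamma\Delta\le\norm{z^t-\hat z}^2-\norm{z^{t+1}-\hat z}^2$. To finish, take expectations, average over $t=0,\ldots,T-1$ so that these terms telescope, and use the convexity of $C_\alpha$. \qed

\section{Convergence theory of \ladder}

Let $\tilde\ell_i=\ell_i$ if $\ell_i(w^0)\le M$, and $\tilde\ell_i=0$ otherwise. These are the losses that the trials see. They satisfy our standing assumptions, and $\tilde\ell_i(w^\star)\le s^\star$. Let $\tilde V$ be defined by~\eqref{eq:V} with $\tilde\ell_i$ in place of $\ell_i$. For the analysis we attach a level $s_k$ to each $x^k$ by
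\[
s_0=M,\qquad s_k=\tfrac14s_{k-1}+\tfrac34b_{J+1},
\]
where $J$ and $b_j$ are those of stage $k$. We also put $\eta_0=B+\sqrt{a_0B}$.

\subsection{The levels}

\begin{lemma}\label{lem:levels}
For every realization of the samples, $J\le6k$ at stage $k$, and
\[
a_0\le a_1\le\cdots\le a_K\le s^\star,\qquad s_k\le a_k+2\eta_k\quad\mbox{for }k=0,\ldots,K.
\]
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:lip} to the sample that attains $M$ gives $\sqrt{s^\star}\ge\sqrt M-\sqrt B/2$, so $a_0\le s^\star$. The sequence $a_k$ is nondecreasing by construction. If $J\ge1$, then trial $J-1$ was aborted on some stream, and Lemma~\ref{lem:trial} gives $a_k=b_{J-1}<s^\star$.

By the definition of $a_0$,
\begin{equation}\label{eq:M}
M\le\big(\sqrt{a_0}+\sqrt B/2\big)^2\le a_0+\eta_0 .
\end{equation}
Since $q^6\ge2$, we have $b_{6k}\ge a_{k-1}+2^k\eta_k\ge a_0+\eta_0\ge M$. So every round of trial $6k$ is passive, and $J\le6k$.

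We prove the last claim by induction. The case $k=0$ follows from~\eqref{eq:M}. Monotonicity of $a_k$ gives $\eta_{k-1}\le2\eta_k$, and $\frac34q^2=\frac{48}{49}\le1$. Therefore
\[
s_k\le\tfrac14(a_{k-1}+2\eta_{k-1})+\tfrac34\big(a_{k-1}+\eta_kq^{J+1}\big)\le a_{k-1}+\eta_kq^{J-1}+\eta_k .
\]
The right hand side equals $a_k+\eta_k$ if $J\ge1$, and is at most $a_k+2\eta_k$ if $J=0$.
\end{proof}

\subsection{The selected point}

\begin{lemma}\label{lem:select}
Let $Y_k=2^k\,\tilde V(y^k,b_{J+1})/(2B)$. Then $\E{e^{Y_k}}\le2e$.
\end{lemma}
\begin{proof}
Condition on everything before stage $k$. This fixes $\tilde V$ and the ladder. Let $m=2^k$. If trial $j$ on stream $r$ is complete, let $y_{r,j}$ be its output and set
\[
Z_{r,j}=\exp\big(m\tilde V(y_{r,j},b_{j+1})/(2B)\big).
\]
If it is aborted, set $Z_{r,j}=0$.

We first show that $\E{Z_{r,j}}\le e$ for fixed $r$ and $j$. Let $X_t=h(\tilde\ell_{i_t}(w^t),b_{j+1})/B$ if the trial reaches round $t$, where $i_t$ is the index sampled in that round, and let $X_t=0$ otherwise. By Lemma~\ref{lem:lip}, every $w\in W$ satisfies
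\[
\sqrt{\tilde\ell_i(w)}\le\sqrt M+\sqrt B/2\le\sqrt{a_0}+\sqrt B .
\]
Since $b_{j+1}\ge a_0$, it follows that $X_t\in[0,1]$. When the trial reaches round $t$, the conditional mean of $X_t$ is $\mu_t=\tilde V(w^t,b_{j+1})/B$.

If the trial is complete, then $\sum_tX_t\le1$ by Lemma~\ref{lem:trial}, and $\sum_t\mu_t\ge m\tilde V(y_{r,j},b_{j+1})/B$ by convexity. So in all cases
\[
Z_{r,j}\le e\cdot\exp\Big(\sum_t(\mu_t/2-X_t)\Big),
\]
and Lemma~\ref{lem:mart} gives $\E{Z_{r,j}}\le e$.

Now consider the selection. If $j_1\le j_2$, then $J=j_2$, trial $J$ is complete on stream 1, and $e^{Y_k}=Z_{1,j_2}$. If $j_2<j_1$, then likewise $e^{Y_k}=Z_{2,j_1}$. Hence
\[
e^{Y_k}\le Z_{1,j_2}+Z_{2,j_1}.
\]
The index $j_2$ is independent of stream 1, and $j_1$ is independent of stream 2. Each of the two terms therefore has mean at most $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

Let $\beta=B2^{-K}$. Since $2^K>T/10$, we have $\beta\le20LR^2/T$.

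\paragraph{Combining the stages.} We have $\tilde V(x^0,s_0)=0$. Joint convexity gives
\[
\tilde V(x^k,s_k)\le\tfrac14\tilde V(x^{k-1},s_{k-1})+\tfrac34\cdot2B2^{-k}Y_k .
\]
Unrolling this recurrence,
\[
\tilde V(x^K,s_K)\le3\beta Y,\qquad\mbox{where}\quad Y=\sum_{k=1}^K2^{k-K-1}Y_k .
\]
The weights in $Y$ sum to less than one. Placing the remaining weight on zero, Jensen's inequality and Lemma~\ref{lem:select} give $\E{e^Y}\le2e$.

\paragraph{Passing to the level $s^\star$.} By Lemma~\ref{lem:levels},
\[
s_K\le s^\star+2\sqrt{s^\star\beta}+2\beta\le\big(\sqrt{s^\star}+\sqrt{2\beta}\big)^2 .
\]
Thus $\sqrt{h(\ell,s^\star)}\le\sqrt{h(\ell,s_K)}+\sqrt{2\beta}$ for every $\ell\ge0$. Minkowski's inequality gives
\[
\tilde V(x^K,s^\star)\le\beta\big(\sqrt{3Y}+\sqrt2\big)^2 .
\]

\paragraph{The screened losses.} Let $\pi$ be the fraction of indices with $\ell_i(w^0)>M$. As $x^K\in W$, Lemma~\ref{lem:lip} gives $h(\ell_i(x^K),s^\star)\le B$ for every $i$. Consequently
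\begin{equation}\label{eq:final}
V(x^K,s^\star)\le\beta\Big[\big(\sqrt{3Y}+\sqrt2\big)^2+2^K\pi\Big].
\end{equation}
If $\pi>\epsilon$, then all $2^K$ screening samples missed the $\lceil\epsilon n\rceil$ indices with the largest losses at $w^0$, ties being broken in any fixed way. This has probability at most $(1-\epsilon)^{2^K}$. Hence $\mathbb{P}(2^K\pi>x)\le e^{-x}$ for all $x>0$.

\paragraph{The bound.} Take $x=\log(7/\delta)\ge\log7$. By Markov's inequality and a union bound, both $Y\le x$ and $2^K\pi\le x$ hold with probability at least $1-(2e+1)e^{-x}\ge1-\delta$. On this event the bracket in~\eqref{eq:final} is at most
\[
\Big[\big(\sqrt3+\sqrt{2/\log7}\big)^2+1\Big]x\le9x,
\]
which proves~\eqref{eq:main}. Integrating over $\delta\in(0,1)$ bounds the expectation by $180(1+\log7)LR^2/T\le540LR^2/T$.

\paragraph{The cost.} The number of samples is $2^K+2\sum_{k=1}^K2^k\le5\cdot2^K\le T$. Each sample is evaluated at no more than $6K+2$ points, and each running trial stores two vectors.

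At stage $k$ we have $b_{j+1}-b_j=\eta_kq^j/7$, together with $Ba_{k-1}/\eta_k^2\le2^k$ and $B/\eta_k\le2^k$. By Lemma~\ref{lem:trial}, the number of gradients in trial $j$ is at most
\[
1+\frac{49B(a_{k-1}+\eta_kq^{j+1})}{\eta_k^2q^{2j}}\le1+49\cdot2^k\big(q^{-2j}+q^{1-j}\big).
\]
The sum over $j\le6k$ is $\cO(2^k)$, and the sum over streams and stages is $\cO(T)$. \qed

\subsection{Proof of Corollary~\ref{cor:bisect}}

Take $K=\lfloor\log_2(T/(5N))\rfloor$, and replace steps 2 and 3 of stage $k$ as follows. Start from $j_-=-1$, $J=6k$ and $y^k=w^0$. While $J-j_->1$, run the trial $j=\lfloor(j_-+J)/2\rfloor$ on $2^k$ fresh samples. If it is aborted, set $j_-=j$. Otherwise set $J=j$ and let $y^k$ be its output.

Each stage runs at most $N$ trials, with two queries per sample. The total number of queries is at most $2^K(1+4N)\le T$.

At the end of a stage, either $J=0$ or trial $J-1$ was aborted, so Lemma~\ref{lem:levels} still holds. If $J=6k$ then $Y_k=0$. Otherwise $e^{Y_k}$ is the variable $Z$ of one of the trials. Each trial uses fresh samples, so the first part of the proof of Lemma~\ref{lem:select} bounds the conditional mean of its $Z$ by $e$. Hence $\E{e^{Y_k}}\le1+eN$.

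The proof of Theorem~\ref{theo:main} now applies with $\beta\le20NLR^2/T$ and $x=\log(4N/\delta)$, because $N\ge3$ implies $4N\ge\max\{7,\,2+eN\}$. \qed

\section{Convergence theory of \online}

We prove Theorem~\ref{theo:online}. Write $\rho^\star=\sqrt{s^\star}$, and call $\sum h(\ell_t(w^t),s^\star)$, summed over the rounds of a trial, its \emph{cost}.

By Lemma~\ref{lem:lip}, every round has $\sqrt{\ell_t(w^t)}\le\rho^\star+\sqrt B$. By Lemma~\ref{lem:trial}, an aborted trial has $\rho+\eta<\rho^\star$. So the update~\eqref{eq:onlineupdate} preserves $\rho\le\rho^\star$. Since $T\le k^4$, at most $k$ trials are not aborted, counting a last one that may be cut short by the horizon.

\subsection{Aborted trials}

An aborted trial costs at most $2B$. Indeed, its threshold is below $s^\star$, so its non-aborting rounds cost at most $B$ by Lemma~\ref{lem:trial}, and its last round costs at most $B$.

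Let $\rho'$ be the value of $\rho$ after such a trial. Lemma~\ref{lem:trial} gives $\sqrt{\ell_t(w^t)}\le\rho+\eta+\sqrt B\le\rho'+\sqrt B$ in each non-aborting round. The bound $\sqrt{\ell_t(w^t)}\le\rho'+\sqrt B$ also holds in the aborting round, by~\eqref{eq:onlineupdate}. Hence the trial costs nothing unless $\rho'>\rho^\star-\sqrt B$.

After the first aborted trial with $\rho'>\rho^\star-\sqrt B$, the variable $\rho$ can rise by less than $\sqrt B$ in total. So at most $k$ later trials are aborted with $\eta=\sqrt B/k$.

The offset always has the form $2^{-j}\sqrt B/k$ for an integer $j\ge0$. A trial aborted with $j\ge1$ lowers $j$ by one, and only a complete trial raises $j$, also by one. So at most $k$ trials are aborted with $\eta<\sqrt B/k$.

In all, the aborted trials cost at most $2B(2k+1)$.

\subsection{The remaining trials}

Consider a trial that is not aborted. From $(x+y)^2\le2x^2+2y^2$ and Lemma~\ref{lem:trial}, its cost is at most
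\begin{equation}\label{eq:costcomplete}
2B+2k^3(\rho+\eta-\rho^\star)_+^2 .
\end{equation}
The second term is zero until the first trial with $\rho+\eta>\rho^\star$, and it is always at most $2k^3\eta^2$. We bound the sum of $\eta^2$ from that trial onwards.

At its start, $\rho^\star-\rho<\sqrt B/k$. Each aborted trial raises $\rho$ by at least its offset. So the offsets of all later aborted trials sum to at most $\sqrt B/k$, and their squares sum to at most $B/k^2$.

Now follow the quantity $\eta^2$, which starts at no more than $B/k^2$ and stays positive. An aborted trial increases it by at most $3\eta^2$. Any other trial decreases it by $\frac34\eta^2$, if we also halve $\eta$ after a trial that is cut short. Over the trials that are not aborted, we therefore have
\[
\sum\eta^2\le\frac43\Big(\frac B{k^2}+\frac{3B}{k^2}\Big)=\frac{16B}{3k^2}.
\]
By~\eqref{eq:costcomplete}, these trials cost at most $2Bk+\frac{32}3Bk$. Adding the aborted trials gives a total of at most $(\frac{50}{3}k+2)B\le19kB=38LR^2k$. \qed

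\section{Proofs of the Lower Bounds}

We take $w^0=0$ throughout.

\subsection{Proof of Theorem~\ref{theo:lowersample}}

Let $\varepsilon_1,\ldots,\varepsilon_d$ be independent uniform signs, and let $\nu=R\sqrt{L/(2d)}$. Define
\[
\ell_i(w)=\Big(\sqrt s+\nu-\sqrt{L/2}\;\varepsilon_iw_i\Big)_+^2\quad\mbox{for }i\le d,\qquad
\ell_i(w)=s\quad\mbox{for }d<i\le2T .
\]
These losses are convex, non-negative and $L$--smooth. They all equal $s$ at the point $R\varepsilon/\sqrt d\in W$, and some are constant, so $s^\star=s$.

A given $i\le d$ is never sampled with probability $(1-\frac1{2T})^T\ge\frac12$. In that case $\varepsilon_i$ is independent of the output $w$, so $\varepsilon_iw_i\le0$ with conditional probability at least $\frac12$. Let $D$ be the number of indices with $\ell_i(w)\ge(\sqrt s+\nu)^2$. Then $D\le d$ and $\E{D}\ge d/4$. Fix signs for which the latter inequality still holds.

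The tail average $C_\alpha(w)$ is the mean of the $d$ largest losses, and at least $d$ losses equal $s$. Hence
\[
C_\alpha(w)\ge s+\frac Dd\big(2\nu\sqrt s+\nu^2\big),\qquad V(w,s)\ge\frac{D\nu^2}{2T}.
\]
Take expectations and substitute $\nu^2=LR^2/(2d)=LR^2/(4\alpha T)$. \qed

\subsection{Proof of Theorem~\ref{theo:loweronline}}

Replacing $\ell(w)$ by $\frac{LR^2}2\ell(w/R)$ shows that it suffices to take $L=2$ and $R=1$, and to force a total excess of $k/16$. Let $\epsilon=1/(4k)$.

The adversary plays phases $j=1,\ldots,k$, each of at most $4k^3$ rounds. In phase $j$ it looks at the $j$th coordinate of $w^t$.
\begin{itemize}
\item If $w^t_j\le\frac12$, it plays $\ell_t(w)=\epsilon^2(j-w_j)^2$. After $4k^3$ such rounds it stops.
\item If $w^t_j>\frac12$, it plays $\ell_t(w)=w_j^2$ and moves on to the next phase, or stops if $j=k$.
\end{itemize}
This takes at most $4k^4\le T$ rounds. Once it has stopped, the adversary plays the zero loss.

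Suppose it stops in phase $j$ by the first rule. At the $j$th coordinate vector, every loss played is at most $\epsilon^2(j-1)^2$, so $\sqrt{s^\star}\le\epsilon(j-1)$. Each round of phase $j$ has $\sqrt{\ell_t(w^t)}\ge\epsilon(j-\frac12)$. The total excess is at least $4k^3\epsilon^2/4=k/16$.

Otherwise every phase ends with a round in which $\sqrt{\ell_t(w^t)}>\frac12$. At the origin, every loss played is at most $\epsilon^2k^2$, so $\sqrt{s^\star}\le\frac14$. The total excess is again at least $k/16$. \qed

\subsection{Proof of Theorem~\ref{theo:lowerR}}

Suppose that such a method exists, and let $\epsilon=\sqrt{8C/T}\le\frac14$.

First let all $n=2T$ losses equal $\epsilon^2(1-w)^2$, so that $w^\star=1$ and $s^\star=0$. The assumed bound gives $\frac{\epsilon^2}4\,\mathbb{P}(w\le\frac12)\le C/T$. Hence $\mathbb{P}(w>\frac12)\ge\frac12$.

Now replace one of the losses by $w^2$. Then $w^\star=\sqrt{s^\star}=\epsilon/(1+\epsilon)\le\epsilon\le\frac14$. With probability at least $\frac12$ the new loss is never sampled, and the method receives the same input as before. So $w>\frac12$ with probability at least $\frac14$, and
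\[
\E{V(w,s^\star)}\ge\frac14\cdot\frac1{2T}\cdot\frac1{16}=\frac1{128T}.
\]
The assumed bound is at most $C\epsilon^2/T=8C^2/T^2$. This is smaller than $1/(128T)$ when $T>1024C^2$, a contradiction. \qed

\end{document}
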